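\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\CC}{\mathbf{CC}}
\newcommand{\NC}{\mathbf{NC}}
\newcommand{\NOR}{\operatorname{NOR}}

\title{The Weak Core of a Housing Market Is P-Hard,\\ Even after Discarding $n/\mathrm{polylog}\,n$ Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parallel complexity of the \emph{housing market} problem, in which $n$ agents with strict preferences exchange the houses they own. An allocation is \emph{$k$-stable} if no group of at most $k$ agents can all become strictly better off by trading their own houses. The $n$-stable allocations form the \emph{weak core}, which contains the unique allocation of the \emph{strict core}. Zheng and Garg proved that computing the latter is $\CC$-hard.

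In the first part, we prove that finding any $3$-stable allocation is $\PP$-hard, even if each agent prefers at most $12$ houses to her own. Hence so is finding any allocation in the weak core. With utilities in $[0,1]$, hardness persists for every additive error below $1/13$. The number three is exactly the threshold: finding a $2$-stable allocation is $\CC$-complete.

In the second part, we let the algorithm discard agents of its choice, together with their houses. We prove that, for some constant $c$, it is still $\PP$-hard to discard at most $n/\log^c n$ agents and find a $3$-stable allocation for the others. This result uses preference lists of unbounded length. All our reductions are deterministic and run in logarithmic space.
\end{abstract}

\section{Introduction}

The exchange of indivisible goods without money is a basic problem of matching under preferences. In the \emph{housing market} of Shapley and Scarf \cite{SS}, each agent owns one house and ranks the houses, and we look for an allocation that no coalition wants to abandon. The \emph{strict core} excludes coalitions in which some member gains and none loses. The \emph{weak core} excludes only coalitions in which every member gains. In applications such as kidney exchange, large coalitions are hard to organize, so one may also restrict attention to coalitions of two or three agents \cite{BM}.

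For strict preferences, Gale's \emph{top trading cycle} (TTC) algorithm computes the only allocation in the strict core \cite{SS,RP}. The weak core can be much larger. Optimizing over it is $\mathbf{NP}$-hard for natural objectives \cite{SBF}, but TTC always supplies one of its members.

Zheng and Garg \cite{ZG} studied whether such allocations can be found in parallel. They showed that an individually rational, Pareto optimal allocation can be found in $\mathbf{RNC}^2$. They also showed that the strict core is hard for $\CC$, the class defined by comparator circuits \cite{MS,CFL}, and asked whether it is $\CC$-complete or $\PP$-complete. Their reduction relies on the uniqueness of the solution, and hardness of this kind often disappears when more solutions are accepted. For example, the lexicographically first maximal independent set is $\PP$-complete, although some maximal independent set can be found in $\NC$ \cite{GHR}. We therefore give the algorithm three kinds of freedom. It may return any weak core allocation, ignore large coalitions, and discard agents, as in Tan's treatment of the roommates problem \cite{Tan90}.

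Discarded agents act as adversarial faults in a circuit. Computation with faults has been studied by G\'al and Szegedy \cite{GS}, by Spielman \cite{Sp}, and recently by Anshu et al.\ \cite{ABGNV}. These works limit the faults in each time step, or make them random. Our adversary has one global budget and can destroy many consecutive steps completely. A global budget also appears in the PCP theorem for $\mathbf{PPAD}$ \cite{OA}, but that theorem concerns circuits with feedback and polynomial-time reductions. We prove the statement we need directly, using polynomial codes and the idea of depth-robust graphs \cite{EGS}.

Our contributions, all for strict preferences, are the following.
\begin{itemize}
\item It is $\PP$-hard to find any allocation that no coalition of at most three agents can improve for all its members, even with lists of length at most $12$ (Theorem~\ref{thm:three}). This applies to every rule that selects from the weak core. In particular it answers the question of \cite{ZG}.
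\item If only coalitions of at most two agents are excluded, the problem is $\CC$-complete (Theorem~\ref{thm:two}).
\item With lists of unbounded length, the problem for three agents stays $\PP$-hard when the algorithm may discard any $n/\log^c n$ agents, where $c$ is an absolute constant (Theorem~\ref{thm:main}). This is our main result.
\end{itemize}

Section 2 fixes the definitions. Section 3 treats exactly stable allocations, and Section 4 treats allocations that discard agents. Section 5 states open problems.

\section{Preliminaries}

A housing market has $n$ agents, each of whom owns one house and ranks all houses strictly. We name a house by its owner. The \emph{list} of an agent consists of the houses she prefers to her own, best first. An \emph{allocation} is a permutation $\mu$ of the agents, where $a$ receives the house $\mu(a)$. Agent $a$ \emph{envies} $b$ if she prefers the house owned by $b$ to $\mu(a)$.

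\begin{definition}[$k$-Stability]
A \emph{blocking cycle} is a sequence of distinct agents $a_1,\dots,a_j$, with $j\ge1$, in which each envies the next and $a_j$ envies $a_1$. An allocation is \emph{$k$-stable} if it has no blocking cycle with $j\le k$.
\end{definition}

Thus $1$-stability is individual rationality: each agent keeps her house or receives one from her list. The order of the unlisted houses will not matter.

\begin{definition}[Weak and Strict Core]
The \emph{weak core} is the set of $n$-stable allocations. An allocation is in the \emph{strict core}, called the core in \cite{ZG}, if no coalition can redistribute its own houses so that none of its members is worse off and one is better off.
\end{definition}

For an example, take four agents with the lists
\[
1:\ 2,4\qquad 2:\ 1,3\qquad 3:\ 2,4\qquad 4:\ 3,1 .
\]
The reduction of \cite{ZG} produces this market from a four-cycle. The strict core swaps $1$ with $2$ and $3$ with $4$, which is the greedy matching of the cycle. Now give each agent the house of the next agent in cyclic order. Then $4$ envies $3$, $3$ envies $2$, $2$ envies $1$, and there is no other envy. This allocation is in the weak core, yet it uses all four edges alike.

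We use the following known results.

\begin{lemma}[\cite{SS,RP}]
The strict core contains exactly one allocation. TTC finds it by repeatedly letting each agent point to her best remaining house and removing the agents on a cycle, who trade along it.
\end{lemma}

So $k$-stable allocations exist for every $k$ and can be found in polynomial time.

\begin{lemma}[\cite{GHR,MS,CFL}]\label{lem:known}
Evaluating a topologically ordered circuit of binary NOR gates and constants $1$ is $\PP$-complete. It is $\CC$-complete to decide whether an edge is in the greedy matching of a graph with ordered edges, and whether a pair is in the man-optimal matching of a stable marriage instance. The functions computable in $\CC$ include the logspace functions and are closed under composition.
\end{lemma}

A search problem is \emph{hard} for a class if some complete problem reduces to it as follows. One logspace map produces the instance, and another recovers the answer from any solution. A $\PP$-hard search problem has no $\NC$ algorithm unless $\PP=\NC$.

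\begin{definition}[Gadgets]
A \emph{gadget} takes some \emph{input} agents and creates \emph{internal} and \emph{output} agents. It gives each of these agents a \emph{segment}, a list of other agents of the gadget. The segments of inputs contain no inputs. Gadgets are combined in a sequence. Each input is an output of an earlier gadget, and no agent is an input twice. An agent's list is the segment from the gadget that creates her, followed by the segment from the gadget, if any, that takes her as input.
\end{definition}

Fix an individually rational allocation. An agent \emph{buys in} a gadget $G$ if she receives a house from her segment in $G$. The owner of that house then \emph{sells in} $G$. An output of $G$ is \emph{spent} if she buys and sells in $G$, \emph{free} if she does neither, and \emph{irregular} otherwise. Three facts are immediate.
\begin{enumerate}
\item[(G1)] Equally many agents buy in $G$ and sell in $G$.
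\item[(G2)] An internal agent or free input of $G$ either buys and sells in $G$, or keeps her house and envies her whole segment. A spent input neither buys nor sells in $G$.
\item[(G3)] An output that does not buy in $G$ envies her whole segment in $G$.
\end{enumerate}
Irregular agents lie on trading cycles that pass through several gadgets. Controlling such cycles is the main difficulty with the weak core.

\section{Parallel Complexity of Stable Allocations}

\subsection{A Reduction for Coalitions of Three Agents}

Throughout this subsection the allocation is $3$-stable. A bit is represented by a \emph{bundle} of agents, all free for $1$ and all spent for $0$. Four agents with empty segments represent the constant $1$. The \emph{NOR gadget} has inputs $a,b$, output $c$, and segments
\[
a:\ c\qquad b:\ c\qquad c:\ a,b .
\]

\begin{lemma}\label{lem:nor}
Suppose neither input is irregular. Then $c$ is free if both inputs are spent, and $c$ is spent otherwise.
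\end{lemma}
\begin{proof}
By (G1) and (G2), $c$ is not irregular. If both inputs are spent, she has nobody to trade with. If $c$ and some input were both free, that input would keep her house, and the two would envy each other.
\end{proof}

To obtain fan-out, we turn four agents into five in the same state. The \emph{amplifier} has inputs $R=(r_1,\dots,r_4)$ and creates $Y=(y_1,\dots,y_4)$, $Z=(z_1,\dots,z_4)$ and $Q=(p_1,\dots,p_7)$. Its outputs are $p_3,\dots,p_7$. The segments are
\[
r_i:\ Y\qquad y_i:\ Z,Q\qquad z_i:\ R,Q\qquad p_i:\ Z,Y,
\]
where each group is listed in order of index. This common order is essential. An agent who receives a late house of a group envies all the earlier owners, which produces the blocking cycles we need.

\begin{lemma}\label{lem:amp}
If all inputs of an amplifier are spent, so are all its outputs. If all inputs are free, so are all its outputs.
\end{lemma}
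\begin{proof}
In both cases, (G1) and (G2) show that equally many outputs buy and sell in the gadget.

\emph{Spent inputs.} It suffices to show that every agent of $Q$ buys in the gadget. Suppose one does not. She envies all of $Y\cup Z$, so none of these eight agents keeps her house. At most six of their houses go to $Q$, and none goes to $R$. Hence at least two houses of $Z$ go to $Y$, and at most two go to $Q$. So one of $p_1,p_2,p_3$ has no house of $Z$ and envies all of $Z$. The four agents of $Z$ receive distinct houses of $Q$. One of them receives an index at least $4$ and envies $p_1,p_2,p_3$. This gives a blocking pair.

\emph{Free inputs.} It suffices to show that no output sells in the gadget. Call an agent of $Y\cup Z$ \emph{short} if she receives no house from the first group of her segment. Suppose $a\in Y\cup Z$ receives the house of an output. She envies $p_1$ and $p_2$, so neither of them keeps her house. Their houses also go to $Y\cup Z$, and therefore at least three agents are short.

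Order the groups cyclically as $R\to Y\to Z\to R$. We claim:
\begin{quote}
$(*)$ Among any $d\ge 1$ agents of one group, the one with the smallest index is envied by at least $d-1$ agents of the preceding group.
\end{quote}
Indeed, her index is at most $5-d$. At most $5-d$ agents of the preceding group hold her house or an earlier one from her group. The others envy her, because the inputs are free.

Suppose some agent of $Z$ is short. Then some $r\in R$ keeps her house and envies all of $Y$. Every short agent of $Z$ envies $r$, so no agent of $Y$ may envy a short agent of $Z$. It follows that nobody in $Y$ is short and, by $(*)$, that only one agent of $Z$ is short. This is a contradiction.

So three agents of $Y$ are short. By $(*)$, one of them, $y$, is envied by two agents of $R$. By $(*)$ again, one of those two, $r$, is envied by some $z\in Z$. Since $y$ is short, she envies $z$. Thus $y,z,r$ is a blocking cycle.
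\end{proof}

\begin{theorem}\label{thm:three}
Finding a $3$-stable allocation is $\PP$-hard, even if every list has length at most $12$.
\end{theorem}
\begin{proof}
Process a Boolean circuit in topological order. Four NOR gadgets turn two bundles of size four into a bundle of size four for a NOR gate. If a gate is used $d\ge1$ times, apply $4(d-1)$ amplifiers in succession, each replacing four agents of its bundle by five. Then split the result into $d$ bundles of size four. This takes logarithmic space.

By Lemmas~\ref{lem:nor} and~\ref{lem:amp} and induction, every bundle represents the value of its gate in every $3$-stable allocation. An agent in the bundle of the last gate therefore keeps her house exactly when the circuit outputs $1$. Internal agents have lists of length at most $11$. Outputs have lists of length at most $8+4$.
\end{proof}

The same instances show that finding any weak core allocation is $\PP$-hard, and that deciding whether an agent trades in the strict core is $\PP$-complete. The bound on the lists also excludes approximation schemes.

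\begin{corollary}
Fix $0\le\varepsilon<1/13$. Given utilities in $[0,1]$, it is $\PP$-hard to find an allocation such that no coalition of at most three agents can each gain more than $\varepsilon$ by trading their own houses. For positive utilities, the same holds for gains by a factor more than $\alpha$, for every fixed $\alpha\ge1$.
\end{corollary}
\begin{proof}
Give an agent utility $(14-i)/13$ for the $i$th house on her list, $1/13$ for her own house, and $0$ for the rest. An allocation as described is individually rational, and every envy in it is worth at least $1/13$. So it is $3$-stable. For the second claim, replace each utility $j/13$ by $\lceil\alpha+1\rceil^j$.
\end{proof}

\subsection{A Characterization for Coalitions of Two Agents}

We now use large groups. A \emph{pool} is an ordered set of agents, and to list a pool means to list its members in this order.

\begin{lemma}\label{lem:pool}
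Let every agent of a pool $U$ list the pool $V$. In a $2$-stable allocation, at most one agent of $V$ both gives her house to an agent of $U$ and envies all of $U$.
\end{lemma}
\begin{proof}
Consider the agents of $V$ whose houses go to $U$. The recipient of the last of these houses envies all the other owners, so none of them envies her.
\end{proof}

The upper bound below uses the symmetric doubling that underlies stable partitions \cite{Tan91}. The lower bound replaces each agent in the reduction of \cite{ZG} by a pool.

\begin{theorem}\label{thm:two}
A $2$-stable allocation can be computed in $\CC$, and finding any $2$-stable allocation is $\CC$-hard.
\end{theorem}
\begin{proof}
Make a man and a woman from each agent $a$. Both rank the opposite side as $a$ ranks the houses. Let $\mu$ be the man-optimal stable matching, which is computable in $\CC$ by Lemma~\ref{lem:known}. By symmetry $\mu^{-1}$ is also stable, so each $b$ weakly prefers $\mu(b)$ to $\mu^{-1}(b)$. Suppose agents $a$ and $b$, possibly equal, envy each other in the allocation $\mu$. Then man $a$ prefers woman $b$ to $\mu(a)$. Woman $b$ prefers man $a$ to $\mu(b)$, and hence to her partner $\mu^{-1}(b)$. This contradicts stability.

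For hardness, take a graph with ordered edges $e_1,\dots,e_m$. Replace each vertex by a pool of $K=8m^2+1$ agents, who list the neighboring pools in the order of the edges. Fix a $2$-stable allocation. Let $B_t$ be the set of agents who receive a house along $e_1,\dots,e_t$, and let $D_t$ be the set of owners of those houses. An agent of $D_t\setminus B_t$ envies the whole pool that receives her house. By Lemma~\ref{lem:pool}, $|D_t\setminus B_t|\le2m$. Since $|B_t|=|D_t|$, also $|B_t\setminus D_t|\le 2m$.

Let $c_t(w)$ count the agents of pool $w$ outside $B_t$, and let $e_t=\{u,v\}$. At step $t$, $c(u)$ drops by the growth of $B$ in pool $u$, while $c(v)$ drops by the growth of $D$ in pool $u$. These amounts differ by at most $4m$. Moreover, $c_t(u)=0$ or $c_t(v)=0$, for otherwise there is a blocking pair. Hence
\[
(c_t(u),c_t(v))=(\max(d,0),\max(-d,0))
\quad\text{with}\quad |d-(c_{t-1}(u)-c_{t-1}(v))|\le4m .
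\]
Let $c^*_t(w)$ be $0$ if the greedy algorithm matches $w$ within $e_1,\dots,e_t$, and $K$ otherwise. It obeys the same recurrence with no error. The map $d\mapsto(\max(d,0),\max(-d,0))$ preserves $\ell_1$ distances, so $\|c_t-c_t^*\|_1\le4mt<K/2$. Thus $e_t$ is in the greedy matching exactly when $c_{t-1}(u)>K/2>c_t(u)$.
\end{proof}

\section{Parallel Complexity of Approximately Stable Allocations}

The algorithm may now choose a set $X$ of agents, remove them and their houses, and return a $3$-stable allocation of the remaining market. Repeating the previous construction does not resist this well, since one discarded agent can spoil an entire copy. We first show that a market can simulate an analog circuit with few faulty gates. We then build an analog circuit that tolerates these faults.

\subsection{A Market for Simulating Analog Circuits}

\begin{definition}[Analog Circuit]
An \emph{analog circuit} is an acyclic circuit whose gates are rational constants in $[0,1]$ or compute $\NOR(a,b)=\max(0,1-a-b)$. An assignment of values in $[0,1]$ to the gates \emph{$\eta$-violates} a gate if the gate's value differs by more than $\eta$ from its constant, or from the NOR of the values assigned to its inputs.
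\end{definition}

Fix an integer $K$. The \emph{value} of an output pool is its number of free agents divided by $K$. Discarded agents do not count as free. We use three gadgets.
\begin{itemize}
\item \emph{Constant $\gamma$.} There is one output pool of $\lfloor\gamma K\rfloor$ agents with empty segments.
\item \emph{NOR.} The input pools are $A,B$ and the output pool is $C$. The segments are
\[ A:\ C\qquad B:\ C\qquad C:\ A,B. \]
\item \emph{Copy.} The input pool is $R$, the internal pools are $Y,Z$, and the output pools are $U,V$. The segments are
\[ R:\ Y\qquad Y:\ Z,V\qquad Z:\ R,U\qquad U:\ Z\qquad V:\ Y. \]
\end{itemize}
Each pool created by a NOR or copy gadget has $K$ agents. Ideally the output value is, respectively, $\gamma$, the NOR of the input values, and the input value.

\begin{lemma}\label{lem:gadgets}
Take a market of $E$ such gadgets, discard some agents, and fix a $3$-stable allocation of the rest. If $x$ of the agents created by a gadget are discarded, then its output values are within $O((E+x)/K)$ of the ideal ones.
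\end{lemma}
\begin{proof}
We first bound the number of irregular agents. An output pool lists every pool that lists it in the creating gadget. By (G3) and Lemma~\ref{lem:pool}, each gadget has at most two outputs that sell in it without buying in it.

Now consider the first $t$ gadgets together. An agent who sells in them but does not buy in them must buy in a later gadget. She is therefore one of the outputs just counted, and there are at most $2E$ such agents. By (G1), at most $2E$ agents buy in the first $t$ gadgets without selling in them. So gadget $t$ has at most $2E+2$ irregular outputs.

Write $\approx$ and $\lesssim$ for relations that hold up to $O(E+x)$. The claim is clear for constants.

In a NOR gadget, let $a,b,c$ count the free agents of $A,B,C$, and let $s$ count the agents of $C$ who sell in the gadget. Then $c\approx K-s$ and $s\lesssim a+b$. If $c=0$, this gives $K\lesssim a+b$. If $c>0$, no free input keeps her house, since she would block with a free agent of $C$. Then $s\ge a+b$, and so $c\approx K-a-b$. In both cases $c\approx\max(0,K-a-b)$.

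In a copy gadget, let $r$ count the free agents of $R$. Let $N_{YZ}$ count the agents of $Y$ who receive houses of $Z$, and similarly for other pools. In each pool, the numbers of buyers and sellers in the gadget agree up to $O(E)$. The pools $R$, $U$ and $Z$ give
\[
N_{RY}\approx N_{ZR},\qquad N_{UZ}\approx N_{ZU},\qquad N_{ZR}+N_{ZU}=N_{YZ}+N_{UZ}.
\]
Hence $N_{RY}\approx N_{YZ}\approx N_{ZR}$, and $N_{RY}\lesssim r$. Consider a free agent of $R$ who keeps her house, an agent of $Y$ without a house of $Z$, and an agent of $Z$ without a house of $R$. They would form a blocking cycle, so one of the three kinds is absent. Since $r\le K$, in each case the three numbers are $\approx r$.

The number $u$ of free agents in $U$ satisfies $u\approx K-N_{ZU}\ge N_{ZR}\approx r$. If $u=0$, this shows $u\approx r$. If $u>0$, no agent of $Z$ keeps her house, so $N_{ZU}\approx K-r$ and again $u\approx r$. The same argument, with $Y$ in place of $Z$ and $N_{YZ}$ in place of $N_{ZR}$, applies to $V$.
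\end{proof}

\begin{lemma}\label{lem:sim}
Let an analog circuit have $S'$ gates, at least one of them a NOR gate, and fan-out at most $\Phi$. Let $1/\eta$ be a positive integer given in unary. In logarithmic space one can build a market with $n\ge S'$ agents and one output pool per gate, with the following property. For every discarded set $X$ and every $3$-stable allocation of the rest, the values of these pools $\eta$-violate $O\bigl(\Phi^2\eta^{-1}S'|X|/n\bigr)$ gates.
\end{lemma}
\begin{proof}
Use one gadget per gate. If the gate is used $d\ge1$ times, follow it by a chain of $d-1$ copy gadgets. Then $S'\le E\le3S'$ and $K\le n\le4KE$.

Call a gadget \emph{damaged} if its error exceeds $\eta/(2\Phi)$. Choose $K$ to be a large constant times $E\Phi/\eta$. By Lemma~\ref{lem:gadgets}, each damaged gadget has lost $\Omega(\eta K/\Phi)$ of the agents it creates. So there are $O(\Phi\eta^{-1}S'|X|/n)$ damaged gadgets.

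The error at a gate is at most the sum of the errors of its own gadget and of the at most $2\Phi-2$ copy gadgets that deliver its inputs. A violated gate therefore involves a damaged gadget. Each gadget is involved in at most $\Phi$ gates.
\end{proof}

\subsection{A Polynomial Code for Faulty Analog Circuits}

Fix a Boolean circuit as in Lemma~\ref{lem:known}, with gate values $v_1,\dots,v_S$. By padding, we may assume that $S$ exceeds any fixed constant. Set
\[
h=\lceil\log_2S\rceil,\qquad q\in[h^{10},2h^{10}]\text{ prime},\qquad \varphi=q^{-3},\qquad\theta=\frac1{100h^3},
\]
and let $\F$ be the field with $q$ elements. All hidden constants are absolute.

The basic unit of our analog circuit is a \emph{cell}. A \emph{reading} of a value is any multiple of $\varphi$ within $\varphi$ of it. A cell has $h^{O(1)}$ input wires and a \emph{rule}, which is a Boolean circuit of size $h^{O(1)}$ acting on readings of these wires. The cell is \emph{forced} to a bit string $w$ if the rule outputs $w$ for all possible readings. The next lemma uses the shifted copies of \cite{DGP}.

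\begin{lemma}\label{lem:cell}
For some $\eta=h^{-O(1)}$, each cell can be implemented by $h^{O(1)}$ analog gates with the following property. If none of them is $\eta$-violated and the cell is forced to $w$, then its output wires are within $\varphi$ of the bits of $w$.
\end{lemma}
\begin{proof}
Let $k=h^{O(1)}$ bound the number of input wires. Take the largest power of two $\kappa\le\varphi/(2k+1)$, and let $\eta=\varphi\kappa/10$. From NOR we get $1-a=\NOR(a,0)$, $\max(0,a-b)=\NOR(1-a,b)$ and $\min(1,2a)=1-\NOR(a,a)$. Subtracting a constant $t$ and doubling $\log_2(1/\kappa)$ times gives a \emph{comparison with $t$}, with total error at most $7\eta/\kappa\le\varphi$. Its output is within $\varphi$ of $0$ if $a\le t$, and within $\varphi$ of $1$ if $a\ge t+\kappa$.

Call a value \emph{pure} if it is within $\varphi$ of a bit. An analog NOR followed by a comparison with $1/2$ acts as a Boolean NOR on pure inputs. It also outputs a pure $0$ if one input is a pure $1$, whatever the other input is.

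Make copies $s=0,\dots,2k$ of the rule. Copy $s$ compares each input with $j\varphi+s\kappa$ for $0\le j<1/\varphi$, and takes $\varphi$ times the number of ones as its reading. The windows $(j\varphi+s\kappa,\ j\varphi+(s+1)\kappa)$ are pairwise disjoint, so each input lies in a window of at most one copy. At least $k+1$ copies thus obtain valid readings in pure bits, and they output $w$ in pure bits.

Combine the copies bit by bit, using a majority circuit of AND and OR gates. Such a gate has a correct pure output whenever its pure inputs determine it. By monotonicity and induction, the majority is pure and correct.
\end{proof}

From now on, ``violated'' refers to this $\eta$.

\paragraph{Tables and encodings.}
Let $H=\{0,\dots,h-1\}\subset\F$. Let $m$ be least such that $h^m\ge W$, where $W=S^{O(1)}$ bounds the width of the auxiliary circuits of Section~\ref{sec:block}. Put $M=3m$ and $N=q^M$. Then $M\le h$ and $N=S^{O(1)}$.

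The \emph{encoding} $\hat u$ of a vector $u\in\F^{H^m}$ is the polynomial on $\F^M$ that depends only on the first $m$ variables, has degree less than $h$ in each, and extends $u$. Distinct encodings agree on at most a fraction $mh/q$ of the points.

A \emph{table} is a family of $N$ cells indexed by $\F^M$, which read cells of earlier tables. It is \emph{sound} if at most $\varphi N$ of its cells contain a violated gate. A cell \emph{holds} $a\in\F$ if its wires are within $1/4$ of the binary digits of $a$. Rules read field elements by rounding to the nearest bits, so such a cell is always read correctly. A rule outputs zero whenever its description below is undefined.

A table is \emph{$\beta$-close} to a function $f$ if all but a fraction $\beta$ of its cells $x$ hold $f(x)$. It is a \emph{clean copy} of $f$ if all but a fraction $3\varphi$ of its cells $x$ have wires within $\varphi$ of the digits of $f(x)$.

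Following \cite{BSVW}, we sample along lines in few directions. For $x\in\F^M$ and $a\in\F$, put
\[
L(x,a)=\{x+t(1,a,\dots,a^{M-1}):t\in\F\}.
\]

\begin{lemma}\label{lem:sample}
Let $\psi:\F^M\to[0,1]$ have mean $\beta$, and let $\psi(x,a)$ be its mean on $L(x,a)$. For uniform $x$ and $a$, each of $\psi(x,a)$ and $\mathbb E_a\psi(x,a)$ differs from $\beta$ by at least $\gamma$ with probability at most $\beta/(h^9\gamma^2)$.
\end{lemma}
\begin{proof}
Averaging along a direction keeps the Fourier characters orthogonal to it and removes the others. A nonzero vector is orthogonal to $(1,a,\dots,a^{M-1})$ for fewer than $M$ values of $a$. By Parseval's identity,
\[
\mathbb E_{x,a}(\psi(x,a)-\beta)^2\le(M/q)\,\mathbb E\psi^2\le\beta/h^9 .
\]
By Jensen's inequality the same bound holds for $\mathbb E_a\psi(x,a)$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}[Restoration]\label{lem:restore}
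There is a sequence of $h$ tables that, if sound, turns any table $\frac18$-close to a polynomial $f$ of total degree at most $q/4$ into a clean copy of $f$.
\end{lemma}
\begin{proof}
For each $a$, cell $x$ reads the previous table on $L(x,a)$. It finds the unique polynomial of degree at most $q/4$ that differs from this data in at most $q/4$ places, by Reed--Solomon decoding, and evaluates it at $x$. It outputs the most common result.

Suppose a fraction $\beta\le1/8$ of the previous cells fail to hold $f$. Cell $x$ is forced to $f(x)$ unless at least half of its lines contain more than $q/4$ such cells. By Lemma~\ref{lem:sample}, this happens for a fraction at most $128\beta/h^9\le\beta/2$ of the $x$. Each table therefore replaces $\beta$ by at most $\beta/2+\varphi$. After $h$ tables, the fraction of cells that contain a violated gate or are not forced to $f$ is at most $2^{-h}+2\varphi\le3\varphi$.
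\end{proof}

We compute on encodings by the layer-by-layer arithmetization of \cite{GKR}.

\begin{lemma}[Evaluation]\label{lem:eval}
Let a layered arithmetic circuit over $\F$, of width at most $h^m$ and depth $h^{O(1)}$, compute a map $g$. There are $h^{O(1)}$ tables that, if sound, turn any table $\frac18$-close to $\hat u$ into a clean copy of $\widehat{g(u)}$.
\end{lemma}
\begin{proof}
Restore the input first. A layer maps $u$ to a vector $u'$ of the form
\[
u'_z=\sum_{x,y\in H^m}\bigl(A(x,y,z)+B(x,y,z)u_x+C(x,y,z)u_xu_y\bigr).
\]
Extend $A,B,C$ to polynomials on $\F^M$ of degree less than $h$ in each variable, and hardwire their values into the cells. Put $f_0=A+B\hat u(x)+C\hat u(x)\hat u(y)$. For $1\le i\le2m$, obtain $f_i$ by summing $f_{i-1}$ over $H$ in its $i$th variable. Exchanging $x$ and $z$ in $f_{2m}$ gives $\widehat{u'}$.

All these polynomials have total degree at most $2hM\le q/4$. Compute each from the previous one by a single table, and then restore it. In that single table, each cell reads at most $h$ cells, and each previous cell is read at most $q$ times. From a clean copy we thus get a table that is $(3q+1)\varphi$-close, to which Lemma~\ref{lem:restore} applies.
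\end{proof}

We must also recognize tables that are close to no encoding. We use a version of the axis-parallel test of \cite{BFL}. Let $d_i=h-1$ for $i\le m$ and $d_i=0$ otherwise, so that the encodings are exactly the polynomials of degree at most $d_i$ in variable $i$ for all $i$. A function \emph{fails} on a line parallel to axis $i$ if its degree there exceeds $d_i$. Let $\rho(f)$ be the sum, over all axes, of the fraction of lines on which $f$ fails.

\begin{lemma}\label{lem:axis}
If $f:\F^M\to\F$ has $\rho(f)\le1/(8h)$, then $f$ differs from some encoding on at most a fraction $\rho(f)$ of the points.
\end{lemma}
\begin{proof}
We prove the corresponding statement for functions of the first $k$ variables, under the hypothesis $\rho(f)\le(1-h/q)^k/(2h+2)$. For $k=M$ this bound exceeds $1/(8h)$. The case $k=0$ is trivial.

For $k\ge1$, fixing the last variable gives $q$ slices, whose mean $\rho$ is at most $\rho(f)$. The $d_k+1\le h$ slices with the smallest $\rho$ each have $\rho\le\rho(f)/(1-h/q)$. By induction, each of them differs from a polynomial with the required degrees on at most a fraction $1/(2h+2)$ of its points. Interpolate these polynomials in the last variable to obtain $g$. We have $f=g$ on each line in the last direction that does not fail and meets no error in the chosen slices. Hence the density $\beta$ of $\{f\ne g\}$ is at most $\rho(f)+h/(2h+2)\le1/2$.

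On an axis-parallel line that does not fail, the density $b$ of $\{f\ne g\}$ is $0$ or at least $1-h/q$, so $b(1-b)\le bh/q$. On any line, $b(1-b)\le1/4$. The Efron--Stein inequality bounds the variance of a function by the sum, over the axes, of its mean variance on the lines. Therefore
\[
\beta/2\le\beta(1-\beta)\le\rho(f)/4+kh\beta/q\le\rho(f)/4+\beta/4,
\]
and $\beta\le\rho(f)$.
\end{proof}

In the \emph{test table} of a table $T$, cell $x$ reads $T$ on the $M$ axis-parallel lines through $x$. It outputs $0$ if all readings are within $1/8$ of bits, these bits represent field elements, and no line fails. Otherwise it outputs $1$. Let $r(T)$ be the mean of the values that the assignment actually gives to these outputs.

\begin{lemma}[Testing]\label{lem:test}
Suppose the test table is sound. If $T$ is a clean copy of an encoding, then $r(T)\le\theta$. If $r(T)\le1/(16h^2)$, then $T$ is $\frac18$-close to an encoding.
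\end{lemma}
\begin{proof}
In the first case, all but a fraction $3\varphi Mq$ of the test cells are forced to $0$. So $r(T)\le3\varphi Mq+2\varphi\le\theta$.

In the second case, let $f(x)$ be the element held by cell $x$ of $T$, or $0$ if it holds none. Let $p$ be the fraction of $x$ such that cell $x$ holds no element or $f$ fails on an axis-parallel line through $x$. These test cells are forced to $1$, so $p\le r(T)+2\varphi\le1/(8h^2)$. Hence $\rho(f)\le Mp\le1/(8h)$. By Lemma~\ref{lem:axis}, $T$ is $(\rho(f)+p)$-close to an encoding.
\end{proof}

\subsection{A Block for Extending a Partial Computation}\label{sec:block}

Number the coordinates of a vector $u$ from $1$. Its \emph{level} $\ell(u)$ is the largest $\ell\le S$ such that $u_i=v_i$ for all $i\le\ell$. Gate $i$ gives an equation $u_i=1$ or $u_i=(1-u_a)(1-u_b)$ with $a,b<i$. The level is the number of equations before the first false one, so it can be computed without knowing $v$. Call $u$ \emph{accepting} if $\ell(u)=S$ and $u_S=1$.

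For $1\le\tau\le S+1$, define $\operatorname{next}(u,\tau)$ as follows. It keeps the coordinates $i<\tau$, sets coordinate $\tau$ to the right side of equation $\tau$ if $\tau\le S$, and is zero elsewhere. If $\ell(u)\ge\tau-1$, then
\begin{equation}\label{eq:next}
\operatorname{next}(u,\tau)=(v_1,\dots,v_{\min(\tau,S)},0,\dots,0),
\end{equation}
which does not depend on $u$.

The bits of the level, the accepting bit and $\operatorname{next}$ depend only on the first $S$ coordinates and the bits of $\tau$. They have logspace-constructible arithmetic circuits of size $S^{O(1)}$ and depth $h^{O(1)}$: test each equation by Fermat's little theorem, and use standard Boolean circuits for the rest. These are our auxiliary circuits.

A \emph{block} receives $J=O(h^2)$ input tables $T_1,\dots,T_J$. The table $T_1$ belongs to the block, and its rules output zero. The other inputs may be arbitrary. The block should extend the best valid input by one gate. Its cells may disagree about which inputs are valid, so it makes $h+1$ attempts, one of which will succeed.

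The \emph{roundest} element of an interval of positive integers is the one divisible by the highest power of two. It is unique, because a multiple of $2^{k+1}$ lies between any two odd multiples of $2^k$.

\begin{enumerate}
\item[Step 1.] For each $j$, build the test table of $T_j$. Use Lemma~\ref{lem:eval} to compute each bit of the level and the accepting bit. Each bit is written into all coordinates of its own vector, so that its encoding is a constant polynomial. Also compute the encoding of the vector with all coordinates after $S$ erased.

\item[Step 2.] Any cell with index $x$ can now compute the following from its own readings. Let $\tilde r_j$ be the mean reading of the $j$th test table over the lines $L(x,a)$, $a\in\F$. Let $\tilde\ell_j$ be the level read at index $x$. Put
\[
\tilde\lambda(t)=\max\{\tilde\ell_j+1:\tilde r_j\le t\theta\}.
\]
For odd $i\le2h+1$, let $\tilde\tau_i$ be the roundest element of $\tilde I_i=[\tilde\lambda(2h+3-i),\tilde\lambda(2h+3+i)]$.

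\item[Step 3.] For each odd $i$ and each $j$, write the bits of $\tilde\tau_i$ into the erased coordinates $S+1,\dots,S+h+1$ of the $j$th vector. To do so, cell $x$ adds to its entry the corresponding combination of the encodings of unit vectors, whose values at $x$ are hardwired. Apply Lemma~\ref{lem:eval} to $\operatorname{next}$, and call the result $T_{ij}$.

\item[Step 4.] For each odd $i$, build a table as follows. Cell $x$ takes the first $j$ with $\tilde r_j\le(4h+6)\theta$ and $\tilde\ell_j+1\ge\tilde\tau_i$, and copies cell $x$ of $T_{ij}$. Restore this table. The $h+1$ results are the \emph{outputs} of the block.

\item[Step 5.] In the \emph{answer table}, cell $x$ outputs $1$ exactly if some $j$ has $\tilde r_j\le2\theta$ and accepting bit $1$ at index $x$.
\end{enumerate}

\begin{lemma}\label{lem:block}
Suppose all tables of a block are sound. Let $k$ be the largest level of a vector whose encoding has a clean copy among the inputs. Then some output is a clean copy of the encoding of a vector of level at least $\min(k+1,S)$. If $k=S$, at least $7/8$ of the answer cells have output within $\varphi$ of $v_S$.
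\end{lemma}
\begin{proof}
Write $r_j=r(T_j)$, and call $j$ \emph{decodable} if $r_j\le(4h+7)\theta$. This bound is at most $1/(16h^2)$. By Lemma~\ref{lem:test}, a decodable $T_j$ is $\frac18$-close to the encoding of a unique vector $u^j$, and so Step 1 yields clean copies for it. Clean copies of encodings, including $T_1$, have $r_j\le\theta$.

Call $x$ \emph{typical} if, for all readings, $|\tilde r_j-r_j|\le\theta$ for every $j$, and the level and accepting bit at $x$ are correct for every decodable $j$. By Lemma~\ref{lem:sample} with $\gamma=\theta/2$, the fraction of other indices is at most
\[
J\Bigl(\frac{4}{h^9\theta^2}+3\varphi(h+2)\Bigr)=O(1/h)\le\frac1{16}.
\]

For $1\le t\le4h+5$, put $\lambda(t)=\max\{\ell(u^j)+1:r_j\le t\theta\}$. This function is nondecreasing, and $\lambda(1)\ge k+1$. The intervals
\[
I_i=[\lambda(2h+3-i),\lambda(2h+3+i)],\qquad 0\le i\le2h+2,
\]
are nested subsets of $[1,S+1]$. The highest exponent of two dividing an element of $I_i$ is nondecreasing in $i$ and lies in $\{0,\dots,h\}$. There are $h+2$ even indices. Hence, for some odd $i$, the intervals $I_{i-1}$ and $I_{i+1}$ have the same exponent, and so the same roundest element $\tau$.

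At a typical index, $\lambda(t-1)\le\tilde\lambda(t)\le\lambda(t+1)$ for $2\le t\le4h+4$. Thus $I_{i-1}\subseteq\tilde I_i\subseteq I_{i+1}$, and $\tilde\tau_i=\tau$ for all readings. Also $k+1\le\tau\le\lambda(4h+5)$.

Fix this $i$. For decodable $j$, the first table of Step 3 is $(\frac1{16}+4\varphi)$-close to the intended encoding. So $T_{ij}$ is a clean copy of the encoding of $\operatorname{next}(u^j,\tau)$. In Step 4, at a typical index, an input attaining $\lambda(4h+5)$ always qualifies. Every input that qualifies is decodable and has $\ell(u^j)\ge\tau-1$. By \eqref{eq:next}, the tables $T_{ij}$ of all these inputs are clean copies of the same encoding. The table of Step 4 is therefore $(\frac1{16}+3\varphi J+\varphi)$-close to that encoding, and restoration gives the required output.

Finally, let $k=S$ and let $x$ be typical. A clean input of level $S$ has $\tilde r_j\le2\theta$ and accepting bit $v_S$. Every input with $\tilde r_j\le2\theta$ is decodable, so its accepting bit is $1$ only if $v_S=1$. Answer cell $x$ is thus forced to $v_S$, and Lemma~\ref{lem:cell} finishes the proof.
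\end{proof}

\subsection{Hardness after Discarding Agents}

It remains to connect the blocks so that a long chain of them survives. The argument follows the good-vertex method of \cite{EGS}.

\begin{lemma}\label{lem:path}
Let $B=2^b$. Consider the graph on $\{0,\dots,B-1\}$ with all arcs of the form $s\to s+2^i$. If at most $B/(64b)$ vertices are bad, then some directed path of at least $3B/4$ vertices contains no bad vertex.
\end{lemma}
\begin{proof}
Put $\gamma=1/(8b)$. Call a vertex $s$ \emph{safe} if every integer interval that begins or ends at $s$ has at most a fraction $\gamma$ of bad elements. Integers outside the graph are not bad. Safe vertices are not bad.

Choosing from left to right, we can cover the vertices that begin an interval of larger bad density by disjoint intervals of this kind. So there are at most $B/(64b\gamma)=B/8$ such vertices. The same holds for right ends, and hence at least $3B/4$ vertices are safe.

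It suffices to join any two safe vertices $s<t$ by a path without bad vertices. Let $2^{k-1}\le t-s<2^k$, and choose $w$ uniformly in $[s,t]$. The vertices $s+((w-s)\bmod2^i)$, for $i=0,\dots,k$, form a path from $s$ to $w$ after repetitions are dropped. The $i$th one lies in $[s,s+2^i)$ and takes each value with probability at most $2/2^i$. It is therefore bad with probability at most $2\gamma$. Symmetrically, the vertices $t-((t-w)\bmod2^i)$ join $w$ to $t$. The whole path contains a bad vertex with probability at most $4\gamma b<1$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
There is a constant $c$ for which the following problem is $\PP$-hard. Given a housing market with $n$ agents and strict preferences, discard at most $n/\log^cn$ agents with their houses, and find a $3$-stable allocation of the remaining market.

More precisely, a logspace reduction maps a Boolean circuit to a market and a set $A^*$ of agents. In every solution, more than half of $A^*$ remain and keep their houses if the circuit outputs $1$, and fewer than half do so otherwise.
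\end{theorem}
\begin{proof}
Let $B=2^b$ with $16S\le B<32S$. Place a block at each vertex of the graph of Lemma~\ref{lem:path}. Its inputs are its own zero table and all outputs of its predecessors, so $J\le1+b(h+1)=O(h^2)$.

A block has $h^{O(1)}$ tables, and each cell is read by $h^{O(1)}$ cells. Lemma~\ref{lem:cell} thus gives an analog circuit with $S'=BNh^{O(1)}$ gates and fan-out $\Phi=h^{O(1)}$. It can be built in logarithmic space. Indeed, cell indices have $O(\log S)$ bits, the hardwired values are explicit Lagrange interpolation sums over $\F$, and each rule is the circuit of an algorithm with running time $h^{O(1)}$.

Apply Lemma~\ref{lem:sim}, and let $A^*$ be the union of the pools of the outputs of all answer cells. Each of these pools has $K$ agents and is the input of no gadget. So the fraction of $A^*$ that remain and keep their houses equals the mean value of the answer cells.

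Consider any solution. Since $n\ge S'\ge S$, we have $\log_2 n\ge h-1$. The number of violated gates is
\[
O\bigl(\Phi^2\eta^{-1}S'/\log^cn\bigr)\le BN\,h^{O(1)}/(h-1)^c,
\]
where the hidden exponent does not depend on $c$. For a large enough constant $c$, this is at most $\varphi NB/(64b)$.

Call a block bad if one of its tables is not sound. A bad block contains more than $\varphi N$ violated gates, so at most $B/(64b)$ blocks are bad. By Lemma~\ref{lem:path}, some path of at least $3B/4$ blocks avoids them. By Lemma~\ref{lem:block} and induction, the $i$th block on this path outputs a clean copy of an encoding of level at least $\min(i,S)$. Every block after the first $S$ on the path thus has a clean input of level $S$, and there are at least $11B/16$ such blocks.

It follows that at least a fraction $\frac{11}{16}\cdot\frac78>\frac35$ of all answer cells are within $\varphi$ of $v_S$. Their overall mean is above $1/2$ if $v_S=1$, and below $1/2$ if $v_S=0$.
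\end{proof}

\begin{corollary}
Let $c$ be as in Theorem~\ref{thm:main}. Unless $\PP=\NC$, no $\NC$ algorithm finds, for every market, a submarket of at least $n-n/\log^cn$ agents together with an allocation in its weak core or its strict core.
\end{corollary}
\begin{proof}
Such an allocation is $3$-stable in the submarket.
\end{proof}

\section{Conclusion}

Stability against pairs is complete for $\CC$, while stability against three agents is $\PP$-hard and remains so after discarding $n/\log^cn$ agents. Two questions are left open. First, is the problem still hard when a small constant fraction of the agents may be discarded? Our construction loses polylogarithmic factors in the cells, the blocks and the graph, so it does not reach this regime. Second, how short can the lists be? We do not know the least length for which Theorem~\ref{thm:three} holds, or whether Theorem~\ref{thm:main} holds for lists of bounded length.

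\end{document}
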